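# Curvature and the greedy algorithm: short proofs of the Conforti–Cornuéjols bounds

Claude

*Autonomous unpublished manuscript*

Let $Z$ be a nondecreasing submodular set function with $Z(\emptyset)=0$ and total curvature $\alpha$. Conforti and Cornuéjols proved that, over a matroid, the greedy algorithm attains at least $1/(1+\alpha)$ times the maximum of $Z$, and that this constant is best possible. We derive the bound from a single exchange inequality, with no auxiliary lemma and no division into cases. The same exchanges yield the exact worst case for each rank. We also give a short proof of their bound $[1-(1-\alpha/K)^k]/\alpha$, for independence systems in which all sets of at most $k$ elements are independent and the largest independent set has $K\ge k$ elements. There, capping the greedy increments replaces a family of linear programs by one linear recurrence.

## 1. Introduction

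We consider the problem

$$\max\{Z(S): S\in X\}, \tag{1.1}$$

where $X$ is an *independence system*: a nonempty family of subsets of a finite set $N$, closed under taking subsets. We write $S+j$ for $S\cup\{j\}$, and $K$ for the largest size of a member of $X$. The system is a *matroid* if

$$S,T\in X,\ |S|<|T| \quad\Rightarrow\quad S+j\in X \text{ for some } j\in T-S. \tag{1.2}$$

Its maximal members, the *bases*, then all have $K$ elements.

Put $\varrho_j(S)=Z(S+j)-Z(S)$ for $j\notin S$. Throughout the paper $Z(\emptyset)=0$, and $Z$ is *nondecreasing* and *submodular*: each $\varrho_j(S)$ is nonnegative and does not increase as $S$ grows. The *total curvature* of $Z$ is the least $\alpha\in[0,1]$ such that $\varrho_j(N-j)\ge(1-\alpha)\varrho_j(\emptyset)$ for all $j$. Every $\varrho_j(S)$ lies between $\varrho_j(N-j)$ and $\varrho_j(\emptyset)$, so

$$(1-\alpha)\varrho_j(S)\le\varrho_j(T)\le\varrho_j(S)\qquad\text{for } S\subseteq T\subseteq N-j. \tag{1.3}$$

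**Greedy algorithm.** Let $S^0=\emptyset$. The *candidates* at step $i$ are the elements $j\notin S^{i-1}$ with $S^{i-1}+j\in X$. If there are none, stop. Otherwise take a candidate $j_i$ maximizing $\varrho_j(S^{i-1})$, breaking ties arbitrarily, and put $S^i=S^{i-1}+j_i$.

We write $\varrho_i=\varrho_{j_i}(S^{i-1})$ for the increments, $Z^G=\sum_i\varrho_i$ for the greedy value, and $Z^*$ for the value of (1.1). We use the convention $0^0=1$.

Over a matroid, $Z^G=Z^*$ when $Z$ is additive (the Rado–Edmonds theorem [3]), and $Z^G\ge Z^*/2$ in general [5]. The main theorem of Conforti and Cornuéjols [2, Theorems 2.3 and 2.12] joins these results in the sharp bound $Z^G\ge Z^*/(1+\alpha)$. Their proof has two lemmas. One estimates $Z$ on the union of the greedy and optimal solutions, with separate sums for common and non-common elements. The other orders the optimal base by backward induction so that the common elements are aligned.

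Section 2 dispenses with both. We move from an optimal base to the greedy base and observe that the $i$th exchange costs at most $\alpha\varrho_i$.

The exchange scheme itself is classical. Mestre [7] uses it for additive functions. Feldman and Izsak [4] use it for monotone functions and recover the bound $\frac12$; their estimate discards the value of the entering element, which we keep. Sakaue [10] uses it for $k$-submodular functions. Matsuoka and Ohsaka [6] study curvature in that more general setting. We have not compared our argument with their proof, and inequality (2.1) may be implicit there. The contribution of Section 2 is thus economy of proof, and we claim no new method in it.

In Section 3 the same exchanges give the exact worst case for each rank and curvature. This sharpens the main theorem of [2].

Section 4 treats the bound $[1-(1-\alpha/K)^k]/\alpha$ of [2, Theorem 5.4], with a necessary correction to the definition of $k$ (Remark 4.3). The difficulty in this bound comes from greedy elements that belong to the optimal solution. In [2], and in the extension by Bian et al. [1], each pattern of common elements has its own linear program, and these programs are compared. Neagu, Pemmaraju and Adhikari [8], working with batches, solve a recurrence when there are no common elements. They cover the other runs by a further induction over the missing optimal elements. Our proof caps the increments at one level, after which the familiar recurrence of Nemhauser, Wolsey and Fisher [9], with rate $\alpha/K$, applies to every run.

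## 2. The bound $1/(1+\alpha)$

**Theorem 2.1.** *Let $X$ be a matroid, and let $Z$ be nondecreasing and submodular, with $Z(\emptyset)=0$ and total curvature $\alpha$. Then every greedy solution satisfies*

$$Z^G\ge\frac{1}{1+\alpha}Z^*.$$

**Proof.** Since $Z$ is nondecreasing, some base $B_0$ is optimal. Given a base $B_{i-1}\supseteq S^{i-1}$, use (1.2) to complete $S^i$ to a base $B_i$ with elements of $B_{i-1}$.

The set $C=B_i-j_i$ has $K-1$ elements and $S^{i-1}\subseteq C\subseteq B_{i-1}$. Hence $B_{i-1}=C+\omega_i$ for some $\omega_i\notin C$, possibly $j_i$ itself. As $S^{i-1}+\omega_i\subseteq B_{i-1}$, the element $\omega_i$ is a candidate at step $i$, so $\varrho_{\omega_i}(S^{i-1})\le\varrho_i$. By (1.3),

$$Z(B_{i-1})-Z(B_i)=\varrho_{\omega_i}(C)-\varrho_{j_i}(C)\le\varrho_i-(1-\alpha)\varrho_i=\alpha\varrho_i. \tag{2.1}$$

Sum over $i=1,\dots,K$. Since $B_K=S^K$, we get $Z^*-Z^G\le\alpha Z^G$. $\square$

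**Corollary 2.2** [3], [5]. *Over a matroid, $Z^G\ge Z^*/2$, and $Z^G=Z^*$ if $Z$ is additive.*

The next two remarks recover refinements given in [2].

**Remark 2.3.** Let $\Omega=B_0$, and let $\alpha_0\in[0,1]$ satisfy only

$$\varrho_{j_i}(S^{i-1}\cup\Omega)\ge(1-\alpha_0)\varrho_i\qquad\text{whenever } j_i\notin\Omega. \tag{2.2}$$

Form $B_i$ by completing $(S^K\cap B_{i-1})+j_i$, an independent set containing $S^i$. Then no greedy element ever leaves, so a step with $j_i\in\Omega$ changes nothing. In any other step $C\subseteq S^{i-1}\cup\Omega$, so (2.1) holds with $\alpha_0$. The last step loses nothing, because there $C=S^{K-1}$. Therefore

$$Z^*\le(1+\alpha_0)Z^G-\alpha_0\varrho_K,$$

which gives [2, Corollary 2.4 and Remark 2.9].

**Remark 2.4.** Let $X$ be an intersection of $p$ matroids, and let $B_0$ be optimal. If $j_i\in B_{i-1}$, put $B_i=B_{i-1}$. Otherwise, in each matroid, extend $S^i$ to an independent subset of $B_{i-1}+j_i$ that omits at most one element. Let $B_i$ be the intersection of these $p$ sets.

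At most $p$ elements leave, all of them candidates at step $i$, so the loss is at most $p\varrho_i-(1-\alpha)\varrho_i$. The last $B_i$ is the greedy solution, since that solution is maximal. Summing gives $Z^G\ge Z^*/(p+\alpha)$.

We turn to sharpness. Put

$$q=1-\alpha,\qquad \sigma_n=1+q+\dots+q^{n-1}.$$

The function below is, up to scaling, that of [2, Theorem 2.12]. We place it on a partition matroid, so that no matroid axiom needs checking.

**Theorem 2.5.** *For every $\alpha\in[0,1]$ and $K\ge2$, there is an instance with a matroid of rank $K$ and total curvature $\alpha$ in which some greedy solution satisfies*

$$\frac{Z^*}{Z^G}\ge1+\alpha\frac{\sigma_{K-1}}{\sigma_K}\ge1+\alpha-\frac{\alpha}{K}.$$

*Hence the constant $1/(1+\alpha)$ cannot be increased.*

**Proof.** Let $N$ consist of $K$ disjoint pairs $\{j_i,\omega_i\}$. A set is independent if it contains at most one element of each pair. Let $x_i,y_i\in\{0,1\}$ indicate whether $j_i,\omega_i$ belong to $T$, put $y_{K+1}=0$, and define

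$$Z(T)=y_1+\sum_{i=1}^K q^{i-1}(x_i+y_{i+1}-\alpha x_iy_{i+1}).$$

The increments of $\omega_1$, $j_i$ and $\omega_{i+1}$ are respectively

$$1,\qquad q^{i-1}(1-\alpha y_{i+1}),\qquad q^{i-1}(1-\alpha x_i).$$

Thus $Z$ is nondecreasing and submodular, with total curvature $\alpha$.

Once $j_1,\dots,j_t$ are chosen, every candidate has increment at most $q^t$, and $j_{t+1}$ attains this value. So the algorithm can return $\{j_1,\dots,j_K\}$, of value $\sigma_K$. The base $\{\omega_1,\dots,\omega_K\}$ has value $1+\sigma_{K-1}=\sigma_K+\alpha\sigma_{K-1}$. Finally, $\sigma_{K-1}/\sigma_K\ge1-1/K$, because the last term of $\sigma_K$ is its smallest. $\square$

## 3. A bound in terms of the rank and the curvature

The examples just given are the worst ones of their rank.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, if $X$ has rank $K\ge2$, then*

$$Z^*\le\left(1+\alpha\frac{\sigma_{K-1}}{\sigma_K}\right)Z^G.$$

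*Equality is attained for every $K\ge2$ and $\alpha\in[0,1]$.*

**Proof.** For $\alpha=1$ the inequality is Theorem 2.1, so assume $q>0$. We keep the notation of that proof. The set $B_i-S^i$ is obtained from $B_{i-1}-S^{i-1}$ by deleting $\omega_i$. Hence $B_{t-1}-S^{t-1}=\{\omega_t,\dots,\omega_K\}$ for $1\le t\le K$.

We estimate these elements as in the proof of [2, Theorem 3.1]. We have $\varrho_{\omega_t}(S^{t-1})\le\varrho_t$. For $i>t$, (1.3) gives $q\varrho_{\omega_i}(S^{t-1})\le\varrho_{\omega_i}(S^{i-1})\le\varrho_i$. By submodularity,

$$Z(B_{t-1})\le Z(S^{t-1})+\varrho_t+\frac1q\sum_{i>t}\varrho_i=Z^G+\frac{\alpha}{q}\sum_{i>t}\varrho_i.$$

Adding (2.1) for $i<t$ yields

$$Z^*-Z^G\le\alpha\sum_{i<t}\varrho_i+\frac{\alpha}{q}\sum_{i>t}\varrho_i.$$

Multiply by $q^{K-t}$ and sum over $t=1,\dots,K$. The coefficient of each $\varrho_i$ on the right is

$$\alpha\Big(\sum_{t>i}q^{K-t}+\sum_{t<i}q^{K-t-1}\Big)=\alpha\sigma_{K-1}.$$

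Thus $\sigma_K(Z^*-Z^G)\le\alpha\sigma_{K-1}Z^G$. Theorem 2.5 supplies the cases of equality. $\square$

**Corollary 3.2** [2, Corollary 2.11]. *Over a matroid, if $0<\alpha<1$ and $Z^*>0$, then $Z^G>Z^*/(1+\alpha)$.*

**Proof.** For $K=1$ the greedy solution is optimal. For $K\ge2$ we have $\sigma_{K-1}<\sigma_K$. $\square$

## 4. A bound for independence systems

For $1\le k\le K$, put

$$a=1-\frac{\alpha}{K},\qquad \beta=\frac{1+a+\dots+a^{k-1}}{K}\le1.$$

Then $\beta=[1-(1-\alpha/K)^k]/\alpha$ for $\alpha>0$, and $\beta=k/K$ for $\alpha=0$.

**Theorem 4.1.** *Let $X$ be an independence system whose largest member has $K$ elements and which contains every set of at most $k$ elements, where $1\le k\le K$. Let $Z$ be nondecreasing and submodular, with $Z(\emptyset)=0$ and total curvature $\alpha$. Then every greedy solution satisfies*

$$Z^G\ge\beta Z^*.$$

*Equality is attained for all such $k$, $K$ and all $\alpha\in[0,1]$.*

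**Proof.** Let $\mu=\varrho_k/(1-\alpha)$, with $\mu=\infty$ if $\alpha=1$. Cap the first $k$ increments at $\mu$, and let $E$ be the total amount cut off:

$$r_i=\min(\varrho_i,\mu),\qquad R_t=\sum_{i\le t}r_i,\qquad E=\sum_{i\le k}(\varrho_i-r_i).$$

Let $0\le t<k$. Every element outside $S^t$ is a candidate at step $t+1$. In particular $\varrho_k\le\varrho_{j_k}(S^t)\le\varrho_{t+1}$, so

$$(1-\alpha)r_i\le\varrho_{t+1}\qquad\text{for all } i\le k. \tag{4.1}$$

Let $\Omega$ be optimal. As in [2], we build $\Omega\cup S^t$ one element at a time, first starting from $\Omega$ and then starting from $S^t$. By (1.3),

$$Z^*+(1-\alpha)\sum_{i\le t,\ j_i\notin\Omega}r_i\ \le\ Z(\Omega\cup S^t)\ \le\ Z(S^t)+|\Omega-S^t|\,\varrho_{t+1}. \tag{4.2}$$

Add (4.1) once for each $j_i\in\Omega\cap S^t$. Since $|\Omega|\le K$ and $Z(S^t)\le R_t+E$, we obtain

$$Z^*-E\le\alpha R_t+K\varrho_{t+1}. \tag{4.3}$$

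If $\mu$ is finite, the case $t=k-1$ gives $Z^*-E\le\alpha K\mu+K(1-\alpha)\mu=K\mu$. Hence (4.3) remains true with $r_{t+1}=\min(\varrho_{t+1},\mu)$ in place of $\varrho_{t+1}$. That is,

$$R_{t+1}\ge aR_t+\frac{Z^*-E}{K}\qquad(0\le t<k).$$

Starting from $R_0=0$, this gives $R_k\ge\beta(Z^*-E)$. Therefore $Z^G\ge R_k+E\ge\beta Z^*$.

For equality we use the function of [2, Theorem 5.4]. Let $N$ be the disjoint union of $\{j_1,\dots,j_k\}$ and a $K$-element set $\Omega$. Let $X$ consist of the subsets of $\Omega$ and all sets of at most $k$ elements. Define

$$Z(T)=x+y-\frac{\alpha xy}{K},\qquad\text{where } x=\sum_{j_i\in T}a^{i-1},\quad y=|T\cap\Omega|.$$

The increment of $j_i$ is $a^{i-1}(1-\alpha y/K)$, and that of an element of $\Omega$ is $1-\alpha x/K$. As $0\le x,y\le K$, the function is nondecreasing and submodular. Its total curvature is $\alpha$, attained at $j_1$.

After $j_1,\dots,j_t$ have been chosen, $1-\alpha x/K=a^t$, so $j_{t+1}$ is a best candidate. This run has $Z^G=K\beta$, while $Z^*\ge Z(\Omega)=K$. $\square$

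**Corollary 4.2.** *If $X$ consists of all sets of at most $K$ elements and $\alpha>0$, then*

$$Z^G\ge\frac{1-e^{-\alpha}}{\alpha}Z^*.$$

**Proof.** Take $k=K$ and use $(1-\alpha/K)^K\le e^{-\alpha}$. $\square$

**Remark 4.3.** In [2, Theorem 5.4], $k$ is defined as the smallest size of a maximal independent set. With that definition the bound is false. The matroid of Theorem 2.5 with $K=2$ and $\alpha=1$ would have $k=2$ and $\beta=\frac34$, whereas $Z^G/Z^*=\frac12$. The proof in [2] uses that every unchosen element is a candidate in each of the first $k$ steps. Our hypothesis ensures this.

**Remark 4.4.** The proof of the bound uses curvature only in the left inequality of (4.2). Thus $\alpha$ may be replaced by any $\alpha_0\in[0,1]$ satisfying (2.2) for $i\le k$, as in [2].
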